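\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\title{The exact accuracy threshold in Oakes' example\\ for randomized forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk and Shafer proved that randomized forecasts can withstand any betting test. V'yugin gave a game-theoretic Oakes' example which defeats the forecaster when the spacing $\Delta_n$ of the values he randomizes over stays bounded away from zero.

We find the exact threshold. In V'yugin's game a single pair of strategies for Skeptic and Reality wins whenever $\sum_n\Delta_n=\infty$, while the forecaster can win with any prescribed summable spacings. The minimax capital after $n$ rounds is $2\prod_{i\le n}(1-\Delta_i)^{-1}$.

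We also decide both this game and the original game of Vovk and Shafer under arbitrary restrictions on the finite sets used for randomization. The two thresholds differ. With optimally placed lists of $m_n$ forecasts, the forecaster wins the first game if and only if $\sum_n m_n^{-1}<\infty$, and the second if and only if $\sum_n m_n^{-2}<\infty$.
\end{abstract}

\section{Introduction}

In the game-theoretic approach to probability~\cite{SV01}, a statistical test is a strategy for a player, Skeptic, who bets against the forecasts. Vovk and Shafer~\cite{VS05} proved that a randomizing Forecaster can pass any such test, whatever the outcomes are. V'yugin~\cite{Vy08} showed that bounded accuracy is not enough for this. If $\Delta_n$ is the least distance between the values over which Forecaster randomizes in round $n$, and $\liminf_n\Delta_n>0$, then Skeptic and Reality win a modification of the Vovk--Shafer game. This leaves open how fast the accuracy has to improve.

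We answer the question by necessary and sufficient conditions. Theorem~\ref{th-main} weakens the hypothesis $\liminf_n\Delta_n>0$ to $\sum_n\Delta_n=\infty$, shows that this is best possible, and gives the minimax capital at every finite time. For a constant spacing $\Delta$ the exponential growth rate is exactly $-\ln(1-\Delta)$; the argument of~\cite{Vy08} gives a rate of order $\Delta^2$.

Theorem~\ref{th-general} treats every restriction on the supports of Forecaster's distributions. V'yugin's game is decided by the sum of certain widths of the restrictions. The original game is decided by the sum of squared widths, measured on the arcsine scale. Theorem~\ref{th-blind} concerns a Skeptic who is told nothing about the accuracy and, like the strategy of~\cite{Vy08}, keeps two separately solvent accounts.

One consequence is that forecasts written with $b_n$ binary digits after the point can pass every test if and only if $\sum_n2^{-b_n}<\infty$. Thus $\log_2n+\log_2\log_2n$ digits are too few, and $\log_2n+2\log_2\log_2n$ digits are enough.

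Section~\ref{sec-back} reviews earlier work and fixes the notation. The games, the theorems and their proofs are in Section~\ref{sec-game}, which ends with applications to grids and to more than two outcomes.

\section{Background}\label{sec-back}

The subject begins with Dawid's calibration test~\cite{Da82}, which compares the forecasts $p_i$ falling in an interval with the frequency of ones among the corresponding outcomes $\omega_i$. Oakes~\cite{Oa85} observed that no deterministic method passes it on all sequences: one may take $\omega_i=1$ exactly when $p_i<1/2$. Foster and Vohra~\cite{FV98} removed the obstacle by randomization, and Kakade and Foster~\cite{KF04} showed that randomized rounding suffices. Lower bounds for the calibration error caused by rounding are given in~\cite{Vy07,Vy08}.

For general betting tests, Vovk~\cite{Vo07a} strengthened~\cite{VS05} by showing that two arbitrarily close values per round suffice. He bounds their distance from above; our question is how large it may be allowed to stay.

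Later quantitative work deals with particular calibration scores. The optimal cumulative $\ell_1$ error in $T$ rounds is known to lie between $\Omega(T^{0.54389})$ and $O(T^{2/3-c})$ for a constant $c>0$; see~\cite{QV21,Da25,DF26}. For quadratic scores, rounding with step $\Delta$ costs $O(\Delta^2)$ per round~\cite{FH22,Fi25}. For the logarithmic score, Luo, Senapati and Sharan~\cite{LSS25} use a grid that is uniform on the arcsine scale. These bounds do not decide whether every bettor's capital can be kept bounded. For that problem we know of no earlier necessary condition on the spacings beyond the one in~\cite{Vy08}.

We borrow several tools. Randomizing across a change of sign goes back to Foster~\cite{Fo99}, and the minimax argument to~\cite{VS05}. Square-root likelihood bets and the companion $\chi^2$ estimate come from the theory of merging of opinions, begun by Kakutani~\cite{Ka48} and put in game-theoretic form by Vovk~\cite{Vo07b}; see also~\cite{BLP19}. When the permitted forecasts form a single known list, Skeptic's half of Theorem~\ref{th-general}(ii),(iii) is close to Vovk's theorem, applied with a rival forecaster placed in the largest gap of the list. Lemma~\ref{lem-cut} is a form of the bottleneck duality between paths and cuts~\cite{EF70}.

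Throughout, a {\it randomized forecast} is a probability distribution $P_n$ on $[0,1]$ with finite support $D_n$. Its {\it spacing} is
\[
\Delta_n=\min\bigl(\{1/2\}\cup\{|p-q|:p,q\in D_n,\ p\ne q\}\bigr).
\]
The truncation at $1/2$ takes care of point masses. A positive level of discreteness in the sense of~\cite{Vy08} implies $\liminf_n\Delta_n>0$.

For $r\in[0,1]$ and a function $g$ on $\{0,1\}$, write $E_rg=rg(1)+(1-r)g(0)$. Put
\[
\varphi(p)=\arcsin\sqrt p,\qquad \sigma(p)=\sqrt{p(1-p)},
\]
so that $\sqrt p\le\varphi(p)\le\frac\pi2\sqrt p$. If $a<b$, $\alpha=\varphi(a)$ and $\beta=\varphi(b)$, then
\begin{equation}\label{trig}
b-a=\sin(\beta-\alpha)\sin(\beta+\alpha),\qquad
\sigma(a)+\sigma(b)=\cos(\beta-\alpha)\sin(\beta+\alpha).
\end{equation}
Since $\beta-\alpha\le\beta+\alpha\le\pi-(\beta-\alpha)$, the first identity gives
\begin{equation}\label{subadd}
\varphi(b)-\varphi(a)\le\varphi(b-a).
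\end{equation}

\section{Game-theoretic forecasting with limited accuracy}\label{sec-game}

We study three perfect-information games with a common {\it protocol}. ``Generator'' is short for Random Number Generator.

\medskip\noindent
Initially $\Q_0=\F_0=1$.\\
FOR $n=1,2,\dots$\\
\hspace*{1em}Skeptic chooses $S_n:[0,1]\to\mathbb R$.\\
\hspace*{1em}Forecaster chooses a randomized forecast $P_n$.\\
\hspace*{1em}Reality chooses $\omega_n\in\{0,1\}$.\\
\hspace*{1em}The owner of $\F$ chooses $f_n:[0,1]\to\mathbb R$ with $\int f_n\,dP_n\le0$.\\
\hspace*{1em}Generator chooses $p_n\in[0,1]$.\\
\hspace*{1em}$\Q_n=\Q_{n-1}+S_n(p_n)(\omega_n-p_n)$ and $\F_n=\F_{n-1}+f_n(p_n)$.\\
ENDFOR
\medskip

Put $\K_n=\Q_n+\F_n$. A player who must keep a capital nonnegative has to do so against all moves of the others.

In {\it Game II} (Binary Forecasting Game II of~\cite{VS05}), Forecaster owns $\F$. Skeptic must keep $\Q_n\ge0$ and Forecaster must keep $\F_n\ge0$. Forecaster plays against the other three, and wins if $\Q_n$ is bounded or $\F_n$ is unbounded.

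In the {\it modified game} of~\cite{Vy08}, Skeptic owns $\F$ and must keep $\K_n\ge0$. Skeptic and Reality win if $\K_n$ is unbounded. Otherwise Forecaster and Generator win.

The {\it two-account game} is the modified game with the stricter duty to keep both $\Q_n\ge0$ and $\F_n\ge0$. The strategy constructed in~\cite{Vy08} meets this duty, although the rules there do not impose it.

We start with Forecaster's move. A {\it chain} is a sequence
\[
0=x_0,\ x_1,\ \dots,\ x_k,\ x_{k+1}=1\qquad(k\ge1)
\]
of points of $[0,1]$, not necessarily monotone or distinct. Its {\it width} is $d=\max_i(x_{i+1}-x_i)$ and its {\it angular width} is $t=\max_i(\varphi(x_{i+1})-\varphi(x_i))$. Note that $d<1$ if and only if $t<\pi/2$.

\begin{lemma}\label{lem-fore}
Let a chain have width $d<1$ and angular width $t$. Let $C\ge0$, and suppose that $G(p,\omega)=C+S(p)(\omega-p)$ is nonnegative for $p\in\{x_1,\dots,x_k\}$ and $\omega\in\{0,1\}$. Then there are distributions $P$ and $P'$, concentrated on one term or two consecutive terms of $x_1,\dots,x_k$, such that for both $\omega$
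\[
\int G(p,\omega)P(dp)\le\frac C{1-d},\qquad
\int\sqrt{G(p,\omega)}\,P'(dp)\le\frac{\sqrt C}{\cos t}.
\]
\end{lemma}
{\it Proof}. Nonnegativity means that $pS(p)\le C$ and $-(1-p)S(p)\le C$. If $S(x_1)\le0$, then $G(x_1,\omega)\le C/(1-x_1)$. Since $1-x_1\ge1-d$ and $1-x_1=\cos^2\varphi(x_1)\ge\cos^2t$, the point mass at $x_1$ serves as both $P$ and $P'$. Symmetrically, the point mass at $x_k$ serves if $S(x_k)\ge0$.

In the remaining case there are $a=x_i$ and $b=x_{i+1}$, $1\le i<k$, with $S(a)>0\ge S(b)$. We find $P$ and $P'$ on $\{a,b\}$. By the minimax theorem for $2\times2$ matrices, it is enough to show that for every $r\in[0,1]$
\[
v_1:=\min_{p\in\{a,b\}}E_rG(p,\cdot)\le\frac C{1-d},\qquad
v_2:=\min_{p\in\{a,b\}}E_r\sqrt{G(p,\cdot)}\le\frac{\sqrt C}{\cos t}.
\]
We have $E_rG(p,\cdot)=C+S(p)(r-p)$. If $r\le a$ or $r\ge b$, this gives $v_1\le C$, and $v_2\le\sqrt C$ follows by Jensen's inequality.

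Let $a<r<b$. Then
\[
aE_rG(a,\cdot)\le Cr,\qquad(1-b)E_rG(b,\cdot)\le C(1-r).
\]
Adding, we get $(1-(b-a))v_1\le C$, which is the bound for $v_1$. For $p\in\{a,b\}$ with $0<p<1$, the Cauchy--Schwarz inequality and $E_pG(p,\cdot)=C$ give
\[
v_2^2\le C\left(\frac{r^2}p+\frac{(1-r)^2}{1-p}\right)
=C\left(1+\frac{(r-p)^2}{\sigma(p)^2}\right).
\]
We may assume $v_2^2>C$. Then $\sigma(p)\sqrt{v_2^2-C}\le\sqrt C\,|r-p|$ for $p=a$ and $p=b$; when $\sigma(p)=0$ this is trivial. Adding the two inequalities and using (\ref{trig}), we obtain
\[
\sqrt{v_2^2-C}\le\sqrt C\,\frac{b-a}{\sigma(a)+\sigma(b)}
=\sqrt C\tan(\varphi(b)-\varphi(a))\le\sqrt C\tan t.
\]
Hence $v_2^2\le C/\cos^2t$. $\triangle$

\medskip
The next theorem is the sharp form of Theorem~2 of~\cite{Vy08}. As in that theorem, Skeptic and Reality need no advance information about the spacings.

\begin{theorem}\label{th-main}
Consider the modified game.

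(i) For every $\gamma\in(0,1)$, Skeptic and Reality have strategies such that, in every play and for all $n$,
\[
\K_n\ge(2-\gamma)\prod_{i=1}^n\frac1{1-\Delta_i}.
\]
In particular, $\K_n\to\infty$ in every play with $\sum_n\Delta_n=\infty$.

(ii) For every sequence $d_n\in(0,1/2]$, Forecaster and Generator have strategies such that, in every play and for all $n$,
\[
\Delta_n\ge d_n\qquad\mbox{and}\qquad\K_n\le2\prod_{i=1}^n\frac1{1-d_i}.
\]
In particular, they win if $\sum_nd_n<\infty$.
\end{theorem}
{\it Proof}. (i) We describe a round for an arbitrary set $A\subseteq[0,1]$ and number $\eta>0$, since the general case is needed later. Skeptic plays $S_n=\K_{n-1}s$, where
\[
s(p)=\frac1{p+\eta}\quad(p\in A),\qquad s(p)=-\frac1{1-p+\eta}\quad(p\notin A).
\]
The function $e(p,\omega)=1+s(p)(\omega-p)$ is positive. Moreover, $e(p,1)\ge1/(p+\eta)$ on $A$ and $e(p,0)\ge1/(1-p+\eta)$ off $A$.

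Once $P_n$ is known, put $I(\omega)=\int e(p,\omega)P_n(dp)$ and
\begin{equation}\label{ab}
a=\max(D_n\cap A),\qquad b=\min(D_n\setminus A),
\end{equation}
with the conventions $\max\emptyset=0$ and $\min\emptyset=1$. Then
\[
(a+\eta)I(1)\ge P_n(D_n\cap A),\qquad(1-b+\eta)I(0)\ge P_n(D_n\setminus A).
\]
The right-hand sides add up to $1$. Reality chooses $\omega_n$ to maximize $I$, so $I(\omega_n)\ge1/(1-(b-a)+2\eta)$.

Skeptic's second move is $f_n(p)=\K_{n-1}(I(\omega_n)-e(p,\omega_n))$, which has $P_n$-mean zero. It makes $\K_n=\K_{n-1}I(\omega_n)>0$ for every $\omega_n$ and $p_n$, so his strategy is legal. With Reality's choice,
\begin{equation}\label{allin}
\K_n\ge\frac{\K_{n-1}}{1-(b-a)+2\eta}.
\end{equation}

Now take $A=[0,1/2]$ and $\eta=\eta_n$. If $D_n$ meets both $A$ and its complement, then $b-a\ge\Delta_n$. Otherwise $b-a\ge1/2\ge\Delta_n$. So the denominator in (\ref{allin}) is at most $(1-\Delta_n)(1+4\eta_n)$. It remains to fix the $\eta_n$ so that $\prod_n(1+4\eta_n)\le2/(2-\gamma)$.

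(ii) Use the chain $0,d_n,2d_n,\dots,kd_n,1$, where $kd_n<1\le(k+1)d_n$. The function $G(p,\omega)=\K_{n-1}+S_n(p)(\omega-p)$ is nonnegative at each inner point $p$ of the chain. Indeed, Forecaster could play the point mass at $p$, which forces $f_n(p)\le0$, and Generator could then choose $p$.

Forecaster plays the distribution $P$ of Lemma~\ref{lem-fore}, whose spacing is at least $d_n$. Generator chooses $p_n\in D_n$ to minimize $G(p,\omega_n)+f_n(p)$. The minimum does not exceed the $P_n$-mean, so $\K_n\le\K_{n-1}/(1-d_n)$. $\triangle$

\medskip
We turn to general limitations of accuracy. A {\it restriction} is a family $\D$ of nonempty finite subsets of $[0,1]$ that is closed under taking nonempty subsets and contains $\{x\}$ for some $0<x<1$. A chain is {\it admissible} if $\{x_1\}\in\D$ and $\{x_i,x_{i+1}\}\in\D$ for $1\le i<k$. Let $\delta(\D)$ be the infimum of the widths of admissible chains, and $\theta(\D)$ the infimum of their angular widths. The chain $0,x,1$ shows that $\delta(\D)<1$ and $\theta(\D)<\pi/2$.

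Suppose that Forecaster must obey $D_n\in\D_n$. The restriction $\D_n$ is known to all players at the start of round $n$ and may depend on the past. Forecaster still selects $D_n$ after seeing $S_n$.

\begin{theorem}\label{th-general}
Put $\delta_n=\delta(\D_n)$, $\theta_n=\theta(\D_n)$ and
\[
W_n=\prod_{i=1}^n\frac1{1-\delta_i},\qquad
X_n=\exp\Bigl(\frac1{10}\sum_{i=1}^n\theta_i^2\Bigr),\qquad
Y_n=\prod_{i=1}^n\frac1{\cos^2\theta_i}.
\]
Each guarantee below holds for all $n$ simultaneously.

(i) In the modified game, for every $\gamma\in(0,1)$, Skeptic and Reality can guarantee $\K_n\ge(2-\gamma)W_n$. Forecaster and Generator can guarantee $\K_n\le(2+\gamma)W_n$.

(ii) In the two-account game, Skeptic and Reality can guarantee $\Q_n\F_n\ge X_n$, and hence $\K_n\ge2\sqrt{X_n}$. Forecaster and Generator can guarantee $\F_n\le2$ and $\Q_n\le8Y_n$.

(iii) In Game II, Forecaster's opponents can guarantee $\F_n\le2$ and $\Q_n\ge X_n/2$. Forecaster can guarantee $\Q_n\le2Y_n\F_n^2$.

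Consequently, for a fixed sequence of restrictions, Forecaster's side has a winning strategy in the modified game if $\sum_n\delta_n<\infty$, and in the other two games if $\sum_n\theta_n^2<\infty$. If the relevant series diverges, the opposing side has a winning strategy.
\end{theorem}

The proof uses three lemmas. The first supplies a replacement for the set $[0,1/2]$ of Oakes' example.

\begin{lemma}\label{lem-cut}
Let either $u(p)=p$ and $w=\delta(\D)$, or $u=\varphi$ and $w=\theta(\D)$. If $w>0$, there is a set $A\subseteq[0,1]$ such that, for every $D_n\in\D$, the points (\ref{ab}) satisfy $u(b)-u(a)\ge w$.
\end{lemma}
{\it Proof}. Call a sequence $0=x_0,x_1,\dots,x_k$, $k\ge1$, a {\it path} if $\{x_1\}\in\D$, $\{x_i,x_{i+1}\}\in\D$ for $1\le i<k$, and $u(x_{i+1})-u(x_i)<w$ for $0\le i<k$. Let $A$ be the set of last points of paths.

Suppose that $u(b)-u(a)<w$. If $D_n\cap A=\emptyset$, then $0,b$ is a path, although $b\notin A$. Otherwise take a path ending at $a$ and append $b$. If $D_n\setminus A\ne\emptyset$, the result is again a path ending at $b\notin A$. If $D_n\setminus A=\emptyset$, then $b=1$, and the result is an admissible chain all of whose $u$-increments are less than $w$. Each case is a contradiction. $\triangle$

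\medskip
With separate accounts Skeptic cannot cancel the fluctuations caused by Generator, so he stakes less. For $0<\epsilon\le\pi/4$ and $\varphi(p)\le\pi/2-2\epsilon$, define
\[
s^+_\epsilon(p)=\frac{\tan\epsilon}{\sigma(p)}\quad(p>0),\qquad s^+_\epsilon(0)=1.
\]
For $\varphi(p)\ge2\epsilon$, define $s^-_\epsilon(p)=-s^+_\epsilon(1-p)$.

\begin{lemma}\label{lem-bet}
Let $\varphi(p)\le\pi/2-2\epsilon$ and $e(\omega)=1+s^+_\epsilon(p)(\omega-p)$. Then $e\ge1/2$ and
\begin{align}
E_r(1/e)&\le\exp(-0.4\epsilon^2)&&\mbox{if }\varphi(r)\ge\varphi(p)+\epsilon,\label{good}\\
E_r(1/e)&\le\exp(4\epsilon^2)&&\mbox{if }r\ge p.\label{bad}
\end{align}
The same holds for $s^-_\epsilon$ and $\varphi(p)\ge2\epsilon$, under the conditions $\varphi(r)\le\varphi(p)-\epsilon$ and $r\le p$, respectively.
\end{lemma}
{\it Proof}. By symmetry it suffices to treat $s^+_\epsilon$. Since $e(1)\ge e(0)$, the mean $E_r(1/e)$ is nonincreasing in $r$. So we need only check (\ref{good}) at $r=q:=\sin^2(\alpha+\epsilon)$, where $\alpha=\varphi(p)$, and (\ref{bad}) at $r=p$.

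If $p=0$, then $e(0)=1$ and $e(1)=2$. Hence $E_q(1/e)=1-\frac12\sin^2\epsilon$ and $E_p(1/e)=1$. If $p>0$, then
\[
e(1)=\frac{\sin(\alpha+\epsilon)}{\sin\alpha\cos\epsilon},\qquad
e(0)=\frac{\cos(\alpha+\epsilon)}{\cos\alpha\cos\epsilon}
=1-\tan\epsilon\tan\alpha\ge1-\tan\epsilon\cot2\epsilon\ge\frac12 .
\]
Therefore
\[
E_q(1/e)=\cos\epsilon\,\bigl(\sin(\alpha+\epsilon)\sin\alpha+\cos(\alpha+\epsilon)\cos\alpha\bigr)=1-\sin^2\epsilon .
\]
Also $1/e=1-(e-1)+(e-1)^2/e$, with $E_p(e-1)=0$ and $E_p(e-1)^2=\tan^2\epsilon$. Thus $E_p(1/e)\le1+2\tan^2\epsilon$.

Finally, for $\epsilon\le\pi/4$ we have $\frac12\sin^2\epsilon\ge4\epsilon^2/\pi^2\ge0.4\epsilon^2$ and $2\tan^2\epsilon\le32\epsilon^2/\pi^2\le4\epsilon^2$. $\triangle$

\begin{lemma}\label{lem-prod}
In the two-account game, let $S_n=\Q_{n-1}s$, where $e(p,\omega)=1+s(p)(\omega-p)$ is positive everywhere. Suppose that, after Forecaster's move, $r\in[0,1]$ and $c:[0,1]\to(0,\infty)$ satisfy $E_r(1/e(p,\cdot))\le c(p)$ for all $p\in D_n$. Then Reality and Skeptic can legally ensure that
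\[
\Q_n\F_n\ge\Q_{n-1}\F_{n-1}/c(p_n).
\]
\end{lemma}
{\it Proof}. Put $J(\omega)=\int(c(p)e(p,\omega))^{-1}P_n(dp)$. Since $E_rJ\le1$, Reality can choose $\omega_n$ with $J(\omega_n)\le1$. Skeptic plays
\[
f_n(p)=\F_{n-1}\left(\frac1{J(\omega_n)c(p)e(p,\omega_n)}-1\right).
\]
This function has $P_n$-mean zero, and both accounts are multiplied by positive numbers whatever $\omega_n$ and $p_n$ are. Their product is multiplied by $1/(J(\omega_n)c(p_n))$. $\triangle$

\medskip\noindent
{\it Proof of Theorem~\ref{th-general}}. (i) Fix $\eta_n>0$ with $\prod_n(1+\eta_n)\le1+\gamma/2$. If $\delta_n=0$, Skeptic does not bet in round $n$. Otherwise he and Reality use (\ref{allin}) with $2\eta=\eta_n(1-\delta_n)$ and the set $A$ given by Lemma~\ref{lem-cut} for $u(p)=p$. This yields $\K_n\ge2W_n/(1+\gamma/2)\ge(2-\gamma)W_n$.

Forecaster takes an admissible chain of width $d_n$ with $1-d_n\ge(1-\delta_n)/(1+\eta_n)$. Point masses at its inner points are permitted, so the proof of Theorem~\ref{th-main}(ii) applies and gives $\K_n\le(2+\gamma)W_n$.

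We next prove the lower bounds in (ii) and (iii). If $\theta_n=0$, Skeptic does not bet. Otherwise put $\epsilon=\theta_n/2$ and take $A$ from Lemma~\ref{lem-cut} for $u=\varphi$. Applied to a singleton $\{p\}\in\D_n$, that lemma gives $\varphi(p)\le\pi/2-2\epsilon$ if $p\in A$, and $\varphi(p)\ge2\epsilon$ if $p\notin A$. Skeptic sets $s(p)=s^+_\epsilon(p)$ in the first case, $s(p)=s^-_\epsilon(p)$ in the second, and $s(p)=0$ if $\{p\}\notin\D_n$.

Given $P_n$, define $r$ by $2\varphi(r)=\varphi(a)+\varphi(b)$. Then $\varphi(p)\le\varphi(r)-\epsilon$ on $D_n\cap A$, and $\varphi(p)\ge\varphi(r)+\epsilon$ on $D_n\setminus A$. By (\ref{good}), Lemma~\ref{lem-prod} applies with the constant $c=\exp(-\theta_n^2/10)$. Hence $\Q_n\F_n\ge X_n$ in the two-account game.

In Game II, Skeptic and Reality choose $S_n$ and $\omega_n$ in the same way. Let $H_n$ be the second account that Skeptic would have had, so that $\Q_nH_n\ge X_n$. As a function of $p_n$, the sum $\F_n+H_n$ has $P_n$-mean at most $\F_{n-1}+H_{n-1}$. Generator minimizes it over $D_n$. Then $\F_n+H_n\le2$, which gives $\F_n\le2$ and $\Q_n\ge X_n/2$.

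For the upper bounds, Forecaster takes an admissible chain of angular width $t_n$ with $\cos^2t_n\ge2^{-2^{-n}}\cos^2\theta_n$. He plays the distribution $P'$ of Lemma~\ref{lem-fore} for $C=\Q_{n-1}$. Put
\[
M_n=\sqrt{\Q_n}\,\prod_{i=1}^n\cos t_i .
\]
Then $M_0=1$ and $\Q_n\le2Y_nM_n^2$. Write $M_n(p)$ for the value of $M_n$ when $p_n=p$. For either outcome, $\int M_n(p)P_n(dp)\le M_{n-1}$.

In Game II, Forecaster plays $f_n(p)=M_n(p)-M_{n-1}$, so that $\F_n=M_n\ge0$. In the two-account game, Generator minimizes $M_n+\F_n$ over $D_n$, so that $M_n+\F_n\le2$. This proves (ii) and (iii).

For the last assertion, note that $W_n$ is bounded exactly when $\sum_n\delta_n<\infty$, and that each of $X_n$ and $Y_n$ is bounded exactly when $\sum_n\theta_n^2<\infty$. $\triangle$

\medskip
Theorem~\ref{th-main}(i) uses a common account, and Theorem~\ref{th-general} uses knowledge of the restrictions. V'yugin's theorem can be strengthened with neither. Let $N_n$ be the number of distinct values among the announced forecasts $p_1,\dots,p_n$.

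\begin{theorem}\label{th-blind}
Consider the two-account game with no restriction announced.

(i) Skeptic and Reality have strategies with $\K_n\to\infty$ in every play in which $\sum_n\min_{i\le n}\Delta_i=\infty$.

(ii) They have strategies with $\K_n\to\infty$ in every play in which $\sum_nN_n^{-2}=\infty$.

(iii) Forecaster and Generator can keep $\K_n$ bounded while making $P_n$ a point mass infinitely often. Hence the condition in (i) cannot be replaced by $\sum_n\Delta_n=\infty$.
\end{theorem}
{\it Proof}. In (i) and (ii) Skeptic selects $\epsilon_n$ and $\tau_n\in[2\epsilon_n,\pi/2-2\epsilon_n]$. He uses $s^+_{\epsilon_n}$ on $A=\{p:\varphi(p)\le\tau_n\}$ and $s^-_{\epsilon_n}$ off $A$. We shall divide the rounds into good and bad ones so that Lemma~\ref{lem-prod} gives
\begin{equation}\label{sum}
\ln(\Q_n\F_n)\ge0.4\sum_{i\le n,\ i\ {\rm good}}\epsilon_i^2-4\sum_{i\le n,\ i\ {\rm bad}}\epsilon_i^2 .
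\end{equation}
Since $\K_n\ge2\sqrt{\Q_n\F_n}$, it then suffices to check that $\sum\epsilon_n^2$ diverges over all rounds and converges over the bad ones.

(i) Let $d_n$ be the largest number $2^{-j}$, $j\ge1$, exceeding none of $\Delta_1,\dots,\Delta_{n-1}$. Put $\epsilon_n=\varphi(d_n)/4$ and $\tau_n=2\epsilon_n$. Call the round good if $\Delta_n\ge d_n$. With $a\le b$ as in (\ref{ab}), define $r$ by $2\varphi(r)=\varphi(a)+\varphi(b)$.

In a good round $\varphi(b)-\varphi(a)\ge2\epsilon_n$. This is clear if $D_n\cap A=\emptyset$. Otherwise $b\ge d_n$, so $\varphi(b)\ge4\epsilon_n$, while $\varphi(a)\le2\epsilon_n$. Thus we may use the constant bound (\ref{good}) as $c$ in good rounds and the constant bound (\ref{bad}) in bad rounds. This proves (\ref{sum}).

After a bad round $d_{n+1}\le d_n/2$, so the $d_n$ of the bad rounds add up to at most $1$. Also $d_n\ge\frac12\min_{i\le n}\Delta_i$ and $d_n/16\le\epsilon_n^2\le d_n$. The claim follows.

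(ii) Put $N_0=0$ and $\epsilon_n=\pi/(8(N_{n-1}+1))$. Some open subinterval of $[0,\pi/2]$ of length $4\epsilon_n$ contains none of $\varphi(p_1),\dots,\varphi(p_{n-1})$. Let $\tau_n$ be its midpoint and $r=\sin^2\tau_n$. By Lemma~\ref{lem-bet} we may take $c(p)=\exp(-0.4\epsilon_n^2)$ for $p\in\{p_1,\dots,p_{n-1}\}$, and $c(p)=\exp(4\epsilon_n^2)$ for other $p$.

So (\ref{sum}) holds if a round is called bad when $p_n$ is new. Different bad rounds have different values of $N_{n-1}$, and therefore $\sum\epsilon_n^2$ converges over them. The full series diverges because $N_{n-1}+1\le2N_n$.

(iii) Rounds will be of two kinds. Suppose that $j-1$ rounds of the first kind precede round $n$, and put
\[
\eta=2^{-j},\qquad C=\Q_{n-1},\qquad\kappa=\eta/(C+\eta).
\]
The round is of the first kind if some $p$ satisfies $S_n(p)(\omega-p)\le\eta$ for both $\omega$. Forecaster then plays the point mass at such a $p$. Otherwise he plays the distribution $P$ constructed in Lemma~\ref{lem-fore} for the chain with inner points $0,1/l,2/l,\dots,1$. Here $l\ge2$ is so large that $C/(1-1/l)\le C+2^{-n}$ and $1/l\le\kappa/2$.

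Let $U(y)=\sqrt{1+y}$. Generator minimizes $V_n=U(\Q_n)+\F_n$ over $D_n$. We use the identity
\begin{equation}\label{conc}
U(y)-U(C)=\frac{y-C}{2U(C)}-\frac{(U(y)-U(C))^2}{2U(C)}.
\end{equation}
Averaging it over $P_n$ with $y=\Q_n$ shows that $V_n-V_{n-1}$ is at most $2^{-j-1}$ in the $j$th round of the first kind, and at most $2^{-n-1}$ in a round of the second kind. Hence $V_n\le\sqrt2+2<4$. So $\K_n$ is bounded, and $\Q_n\le15$.

Suppose that all rounds from some point on are of the second kind, so that $\eta$ is constant. In such a round $S_n(0)>0>S_n(1)$. By the proof of Lemma~\ref{lem-fore}, $P_n$ is concentrated on points $a$ and $b=a+1/l$ with $S_n(a)>0\ge S_n(b)$. As the round is of the second kind, $S_n(a)(1-a)>\eta$ and $|S_n(b)|b>\eta$. Together with $S_n(a)a\le C$ and $|S_n(b)|(1-b)\le C$, this gives $1-a\ge\kappa$ and $b\ge\kappa$.

Thus $a,b\in[\kappa/2,1-\kappa/2]$, and $|S_n|>\eta$ at both points. For either outcome and either point, $|\Q_n-C|\ge\eta\kappa/2\ge\eta^2/32$. Since $C\le15$, the last fraction in (\ref{conc}) is at least a constant $c_\eta>0$. Therefore $V_n\le V_{n-1}+2^{-n-1}-c_\eta$ for all large $n$, contradicting $V_n\ge0$. $\triangle$

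\medskip
We now apply the theorems to the usual ways of limiting accuracy. Below, ``Forecaster wins'' means that his side has a winning strategy. The numbers $d_n\in(0,1/2]$ and the positive integers $m_n$ are fixed in advance.

\begin{corollary}\label{cor-grid}
(i) Suppose Forecaster must obey $\Delta_n\ge d_n$, or must use only multiples of $d_n$ in round $n$. In each of the three games he wins if and only if $\sum_nd_n<\infty$.

(ii) Suppose he must fix in advance a list of $m_n$ points of $(0,1)$ for use in round $n$. With the best lists, he wins the modified game if and only if $\sum_nm_n^{-1}<\infty$. He wins each of the other two games if and only if $\sum_nm_n^{-2}<\infty$.

(iii) Let $m_n$ be nondecreasing. Forecaster and Generator can win the two-account game while keeping $N_n\le m_n$ for all $n$ if and only if $\sum_nm_n^{-2}<\infty$.
\end{corollary}
{\it Proof}. (i) Let $\D^d$ be the family of nonempty finite sets with at most one point in $[0,d)$. Let $u$ be the identity or $\varphi$. A chain admissible for $\D^d$ has a step with $u(x_i)\le u(d)/2<u(x_{i+1})$. Either $i=0$ or $x_{i+1}\ge d$, so this step increases $u$ by at least $u(d)/2$. Thus
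\begin{equation}\label{lowd}
\delta(\D^d)\ge d/2,\qquad\theta(\D^d)\ge\sqrt d/2 .
\end{equation}
Both restrictions in (i) are contained in $\D^{d_n}$, and both admit the chain $0,d_n,2d_n,\dots,1$. By (\ref{lowd}) and (\ref{subadd}), $d_n/2\le\delta_n\le d_n$ and $\sqrt{d_n}/2\le\theta_n\le\frac\pi2\sqrt{d_n}$. Apply Theorem~\ref{th-general}.

(ii) Every admissible chain has to cross each gap of the list, including the two end gaps. So $\delta_n$ and $\theta_n$ are the largest gaps on the respective scales. Hence $\delta_n\ge1/(m_n+1)$ and $\theta_n\ge\pi/(2(m_n+1))$, with equality for lists equally spaced on the corresponding scale. Apply Theorem~\ref{th-general} again.

(iii) Necessity follows from Theorem~\ref{th-blind}(ii). For sufficiency, let $j$ be the largest integer with $2^j-1\le m_n$, and use the list $\{\sin^2(i\pi/2^{j+1}):0<i<2^j\}$ in round $n$. These lists are nested and have $\theta_n\le\pi/m_n$. The strategies of Theorem~\ref{th-general}(ii) win and keep $p_n$ in the list. $\triangle$

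\medskip
Finally, let the outcomes be $1,\dots,L$, where $L\ge2$. Forecasts $p$ are now probability vectors, and Skeptic's gain is a function $S_n(p,\omega)$ with $\sum_\omega p(\omega)S_n(p,\omega)=0$. The three games are otherwise unchanged.

\begin{corollary}
Suppose that distinct points of $D_n$ must be at total variation distance at least $d_n$. In each of the three games Forecaster wins if and only if $\sum_nd_n<\infty$.
\end{corollary}
{\it Proof}. Put $x(p)=1-p(1)$. The distance between $p$ and $q$ is $1-\sum_\omega\min(p(\omega),q(\omega))\le\max(x(p),x(q))$, so $x(D_n)\in\D^{d_n}$. Skeptic and Reality can therefore use their binary strategies for the event $\omega\ne1$ and the forecasts $x(p)$. In Game II, Generator minimizes $\F_n+H_n$ over $D_n$ as before. By (\ref{lowd}), they win if $\sum_nd_n=\infty$.

Conversely, let $\sum_nd_n<\infty$ and $k=\lfloor1/d_n\rfloor$. The probability vectors whose coordinates are multiples of $1/k$ form a permitted support. Put $G=C+S_n$, where $C=\K_{n-1}$ in the modified game and $C=\Q_{n-1}$ otherwise. As before, $G\ge0$.

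If $k>L$, then for every probability vector $r$ some grid point satisfies $p\ge(1-L/k)r$. To find it, round the numbers $(k-L)r(\omega)$ up, increase one of them until their sum is $k$, and divide by $k$. For this $p$ we have $\sum_\omega r(\omega)G(p,\omega)\le\lambda_nC$, where $\lambda_n=(1-L/k)^{-1}$. The minimax theorem gives $P_n$ on the grid with $\int G(p,\omega)P_n(dp)\le\lambda_nC$ for all $\omega$. In the finitely many rounds with $k\le L$, the point mass at the uniform vector gives the same bound with $\lambda_n=L$.

The product $\prod_n\lambda_n$ is finite. In the modified game we conclude as in Theorem~\ref{th-main}(ii). In the other two games we conclude as in Theorem~\ref{th-general}, with $M_n=\Q_n/\prod_{i\le n}\lambda_i$. $\triangle$

\end{document}
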